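# Necessary and Sufficient Conditions for the Convergence of Empirical Processes of Interacting Particle Systems

Claude

*Autonomous unpublished manuscript*

We determine the classes of functions over which a genetic type (Feynman–Kac) particle system satisfies Donsker's theorem. The mutation kernels are arbitrary, the fitness functions need only be integrable, and no entropy condition is imposed. The criterion is the Donsker property for independent Poisson branching families. It follows from a comparison that is asymptotically exact for all classes at once. For bounded fitness functions the criterion reduces to the Donsker property for the limiting measure. For unbounded ones this reduction can fail in both directions. For exponentially stable models we also prove a Donsker theorem that is uniform in time.

**KEY WORDS:** Empirical processes; interacting particle systems; Donsker classes; branching processes; nonlinear filtering.

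## 1. INTRODUCTION

### 1.1. Background and Motivations

On a Polish space $E$, consider a probability measure $\pi_0$, Markov kernels $K_n$ and measurable fitness functions $g_n:E\to[0,\infty)$. They define the flow

$$\pi_n=\phi_n(\pi_{n-1}),\qquad \phi_n(\mu)(f)=\frac{\mu(g_nK_nf)}{\mu(g_n)}.$$

Its particle approximation is $\pi_n^N=N^{-1}\sum_{i\le N}\delta_{\xi_n^i}$. The $\xi_0^i$ are independent with law $\pi_0$ and, given the past, the $\xi_n^i$ are independent with law $\phi_n(\pi_{n-1}^N)$. We study the process

$$W_n^N(f)=\sqrt N\,(\pi_n^N(f)-\pi_n(f)),\qquad f\in\mathcal F.$$

Del Moral and Ledoux [8] proved that $W_n^N$ converges in $\ell^\infty(\mathcal F)$ under three hypotheses: the $g_n$ are bounded away from zero and infinity, $\mathcal F$ is uniformly bounded with a finite uniform entropy integral, and the $K_n$ have suitably integrable densities. The hypothesis on the kernels was later removed [4, 9]. Bounded fitness functions and uniform entropy remain the setting of those works and of the concentration inequalities of [7].

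For a single test function, sufficient moment conditions are given in [1, 2, 10]. Recent papers obtain long time error bounds on noncompact spaces, for fixed test functions [6] and in the Kolmogorov norm [5]. We know of no published necessary and sufficient condition for the convergence of $W_n^N$ in $\ell^\infty(\mathcal F)$. This paper gives one, valid whenever the flow is defined.

### 1.2. Description of the Model

The only standing assumption is

**(H0)** $\;0<\pi_{n-1}(g_n)<\infty$ for all $n\ge1$.

If all particles have zero fitness at some step, we put $\pi_n^N=\pi_n$ from then on. At a fixed time this event has vanishing probability (Lemma 1). Set

$$G_n=\frac{g_n}{\pi_{n-1}(g_n)},\qquad Q_n(x,dy)=G_n(x)K_n(x,dy),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,$$

with $Q_{n,n}=\mathrm{Id}$, so that $\pi_pQ_{p,n}=\pi_n$.

Fix $n$ and write $\bar f=f-\pi_n(f)$. A *class* is a countable set $\mathcal F$ of $\pi_n$-integrable functions such that $\bar F(x)=\sup_{f\in\mathcal F}|\bar f(x)|$ is finite for each $x$. The supremum norm over $\mathcal F$ is written $\|\cdot\|_{\mathcal F}$, or simply $\|\cdot\|$. The empirical process of $N$ independent variables with law $\pi_n$ is denoted by $U_n^N$.

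A *family* is the following branching process. The measure $Z_0$ is Poisson with intensity $\pi_0$ and, given the past, $Z_p$ is Poisson with intensity $Z_{p-1}Q_p$. Thus $Z_n$ is a finite point measure with mean $\pi_n$. For independent copies $Z_n^i$, put

$$V_n^N(f)=\frac1{\sqrt N}\sum_{i=1}^NZ_n^i(\bar f).$$

The sequence $Z_p(Q_{p,n}\bar f)$, $p\le n$, is a martingale whose increments are compensated Poisson integrals. Hence, in $[0,\infty]$,

$$\mathbb E\,Z_n(\bar f)^2=\sigma_n^2(f):=\sum_{p=0}^n\pi_p\big((Q_{p,n}\bar f)^2\big).$$

### 1.3. Statement of the Main Results

Off an event of small probability, the particle system and the independent families have the same convex functionals up to a vanishing relative error. Neither the event nor the error depends on the class.

**Theorem 1 [Comparison].** *Fix $n$. There are numbers $\eta_N\to0$ and random point measures $\Sigma^N$, coupled with the particles, such that $\mathbb P(\Sigma^N\ne N\pi_n^N)\le\eta_N$ and the following holds. Put $\widetilde W^N(f)=N^{-1/2}\Sigma^N(\bar f)$. For every finite class $\mathcal F$ and every convex $1$-Lipschitz $\Psi:\ell^\infty(\mathcal F)\to\mathbb R$,*

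$$|\mathbb E\Psi(\widetilde W^N)-\mathbb E\Psi(V_n^N)|\le\eta_N\,\mathbb E\|V_n^N\|_{\mathcal F}.$$

**Theorem 2 [Glivenko–Cantelli].** *Suppose $\pi_n(\bar F)<\infty$. Then $\|\pi_n^N-\pi_n\|_{\mathcal F}\to0$ in probability if and only if $\mathcal F$ is $\pi_n$-Glivenko–Cantelli. In the coupling of Section 2 the convergence is then almost sure.*

The main result is the following.

**Theorem 3 [Donsker].** *For any class $\mathcal F$, the following are equivalent.*

1. *$W_n^N$ converges in law in $\ell^\infty(\mathcal F)$ to a tight limit.*
2. *$V_n^N$ does so, that is, $\{z\mapsto z(\bar f):f\in\mathcal F\}$ is a Donsker class for the law of $Z_n$.*

*In that case both limits are the centered Gaussian process $W_n$ with covariance*

$$\mathbb E\,W_n(f)W_n(f')=\sum_{p=0}^n\pi_p\big(Q_{p,n}\bar f\cdot Q_{p,n}\bar f'\big).$$

*Moreover, $\|W_n^N\|_{\mathcal F}$ is bounded in probability if and only if $\limsup_N\mathbb E\|V_n^N\|_{\mathcal F}<\infty$.*

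Every Donsker criterion for independent variables can therefore be applied to the particle system. Corollary 1 below does this for the two usual entropy criteria and contains the Donsker theorem of [8]. The next result tells when the families can be replaced by a sample from $\pi_n$.

**Theorem 4.** *(a) If $g_1,\dots,g_n$ are bounded above, the conditions of Theorem 3 hold if and only if $\mathcal F$ is $\pi_n$-Donsker.*

*(b) Let $\pi$ be a nonatomic probability measure on $E$, and let $g\ge0$ be integrable but not essentially bounded. On $E\times\{-1,1\}$ let $\pi_0$ be the product of $\pi$ and the uniform law, let $g_1(x,s)=g(x)$, and let $K_1$ keep $x$ and redraw $s$ uniformly. There are classes $\mathcal F,\mathcal F'$ of functions with $|f|\le1$ and $K_1f=0$ such that*

- *$\mathcal F$ is $\pi_1$-Donsker, but $\|W_1^N\|_{\mathcal F}$ is not bounded in probability;*
- *$W_1^N$ converges in $\ell^\infty(\mathcal F')$ to a tight limit, but $\mathcal F'$ is not $\pi_1$-Donsker.*

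So no tail condition short of boundedness suffices in (a). In (b), the processes $W_1^N$ and $U_1^N$ even have the same limiting marginals.

For long times, write $\phi_{p,n}=\phi_n\circ\cdots\circ\phi_{p+1}$ and assume

**(H1)** For some $\kappa\ge1$ and $\gamma>0$, we have $\kappa^{-1}\le g_n\le\kappa$ and $\|\phi_{p,n}(\mu)-\phi_{p,n}(\nu)\|_{TV}\le\kappa e^{-\gamma(n-p)}$ for all $p\le n$ and all probability measures $\mu,\nu$.

For a map $\Pi:\mathcal F\to\mathcal F$, let $\mathcal F_\Pi=\{f-\Pi f:f\in\mathcal F\}$. Let $d_{BL}$ be the bounded Lipschitz distance between laws on $\ell^\infty(\mathcal F)$, defined with outer expectations.

**Theorem 5.** *Assume (H1) and $|f|\le1$ for all $f\in\mathcal F$.*

*(a) Let $0<\alpha\le1/2$, and let $\omega>0$ be a function on $(0,\infty)$ with $\omega(t)/t^\alpha$ nondecreasing and $\omega(t)/t^{1-\alpha}$ nonincreasing. If $\sqrt k\,\mathbb E\|U_n^k\|_{\mathcal F}\le\omega(k)$ for all $k\ge1$, then*

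$$\sqrt N\,\mathbb E\|W_n^N\|_{\mathcal F}\le C(\omega(N)+1),\qquad N\ge1,$$

*where $C$ depends only on $\kappa,\gamma,\alpha$.*

*(b) Let $I$ be a set of times. Suppose that for each $\varepsilon>0$ there are $K$, $k_0$ and maps $\Pi_n:\mathcal F\to\mathcal F$ with at most $K$ values such that $\mathbb E\|U_n^k\|_{\mathcal F_{\Pi_n}}\le\varepsilon$ for all $n\in I$ and $k\ge k_0$. Then*

$$\lim_{N\to\infty}\ \sup_{n\in I}\,d_{BL}(W_n^N,W_n)=0.$$

The hypothesis of (b) concerns independent samples only. It is a form of the Donsker property uniform over $\{\pi_n:n\in I\}$, in the spirit of [14]. Part (a) replaces the entropy integral in the time-uniform bounds of [4, 7, 8, 9] by the error of independent sampling, and it also covers rates slower than $N^{-1/2}$. Hypothesis (H1) is stronger than the stability on $\mathcal F$ used for the slower bound of [8], and it does not cover the noncompact settings of [5, 6].

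Several ingredients have precedents. Poisson resampling, including the use of thinning to adjust the population size, appears in [13]. Kouritzin [11] couples branching filters with independent systems, and Chan and Lai [1] group particles by ancestor. Poissonization, the layer decomposition behind multiplier inequalities, and Pisier's weak-$L^2$ argument come from the independent theory [12, 15]. The new steps are the comparison of Theorem 1, its use in the converse direction, the examples of Theorem 4, and the recursion of Lemmas 8 and 9.

Section 2 proves Theorems 1–3, Section 3 proves Theorems 4 and 5, and Section 4 gives filtering examples.

## 2. GLIVENKO–CANTELLI AND DONSKER THEOREMS

We first build the particles and the families in one forest and prove three lemmas about it.

Generation $-1$ consists of ancestors $1,2,\dots$, placed at an extra point $*$, and $Q_0(*,\cdot)=\pi_0$. The children of an individual of generation $p-1$ at $x$ form a Poisson process on $(0,\infty)\times E$ with intensity $ds\,Q_p(x,dy)$. We call $s$ the *mark* of the child and $y$ its position. These processes are independent given the preceding generations. Only the first $N$ ancestors are used.

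For $t=(t_0,\dots,t_n)$, the *$t$-population* is obtained by keeping, in each generation $p$, the children of kept individuals whose marks are at most $t_p$. Let $S_p^t$ be the counting measure of its positions in generation $p$. For a constant sequence $t\equiv c$, the measure $S_p^c$ is a sum of $N$ i.i.d. measures with mean $c^{p+1}\pi_p$. In particular, $S_n^1=\sum_{i\le N}Z_n^i$, and generation $p$ almost surely avoids any given $\pi_p$-null set.

Define $T_p$ recursively as the $N$th smallest mark among the children of generation $p-1$ of the $T$-population, with $T_p=\infty$ if there are none. These children form a Poisson process with conditional intensity $ds\,S_{p-1}^TQ_p$. The first $N$ positions are thus independent with law $\phi_p(S_{p-1}^T/N)$. We may therefore take $N\pi_p^N=S_p^T$ until extinction.

**Lemma 1.** *Almost surely $T_p\to1$ as $N\to\infty$. For $u\in L^1(\pi_p)$, almost surely $\pi_p^N(u)\to\pi_p(u)$.*

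*Proof.* Suppose $T_q\to1$ for $q<p$, and fix $s>0$ and $0<\delta<1$. For large $N$, the size of generation $p$ for $(T_0,\dots,T_{p-1},s)$ lies between its sizes for $(1-\delta,\dots,1-\delta,s)$ and $(1+\delta,\dots,1+\delta,s)$. By the strong law these are asymptotic to $N(1\mp\delta)^ps$. Taking $\delta$ small, the size is eventually below $N$ if $s<1$ and above $N$ if $s>1$. Hence $T_p\to1$.

The second claim follows from the strong law and $S_p^{1-\delta}\le S_p^T\le S_p^{1+\delta}$, applied to $u_+$ and $u_-$. ∎

Fix $\delta>0$ with $(n+1)\delta\le1/4$, and put $a=1-\delta$, $b=1+\delta$. Define $\tau$ by the same recursion as $T$, except that at each step the $N$th mark is replaced by the nearest point of $[a,b]$. Then $\tau=T$ on

$$\Omega_\delta=\{T_p\in[a,b]\text{ for all }p\le n\},$$

and $\mathbb P(\Omega_\delta)\to1$.

Let $\mathcal F$ be finite and $\Psi$ convex and $1$-Lipschitz. Put

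$$h_p=(Q_{p,n}\bar f)_{f\in\mathcal F},\qquad X_p^t=S_p^t(h_p).$$

Then $Q_ph_p=h_{p-1}$ and $X_{-1}^t=0$. When all thresholds are at most $b$, $\|X_p^t\|$ is dominated by the integrable variable $S_p^b(\|h_p\|)$.

**Lemma 2.** *Let $(\theta,\theta')$ be one of $(a,\tau)$, $(\tau,b)$, $(a,1)$, $(1,b)$. For $q\le n$,*

$$\mathbb E\Psi(X_q^\theta)\le\mathbb E\Psi(X_q^{\theta'})+\delta\sum_{0\le p<q}\big(\mathbb E\|X_p^\theta\|+\mathbb E\|X_p^{\theta'}\|\big).$$

*Proof.* Let $\mathcal H$ be generated by $\theta$ and the $\theta$-population up to generation $n$, with its genealogy, marks and positions. Each $\theta_p$ is a stopping time when the children of generation $p-1$ of this population are read in increasing order of marks. Later thresholds do not use the rejected children. By the strong Markov property, applied in each generation, the children with marks above $\theta_p$ are still Poisson given $\mathcal H$, and their descendants follow the original law.

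Let $\mathcal H_p$ be generated by $\mathcal H$ and the whole forest up to generation $p$, and let $Y_p=X_p^{\theta'}-X_p^\theta$. Given $\mathcal H_{p-1}$, $Y_p$ is the sum of $h_p$ over the points with marks at most $\theta'_p$ of a Poisson process with intensity

$$ds\,\big[(S_{p-1}^{\theta'}-S_{p-1}^\theta)Q_p+1_{\{s>\theta_p\}}S_{p-1}^\theta Q_p\big].$$

Moreover $\theta'_p$ is a bounded stopping time for this process. This is clear if it is constant. If $\theta'=\tau$, the other children counted in defining $\tau_p$ belong to the $a$-population and are $\mathcal H$-measurable.

Put $m_p=\mathbb E(\theta'_p\mid\mathcal H_{p-1})\in[a,b]$. Optional stopping gives

$$\mathbb E(Y_p\mid\mathcal H_{p-1})=m_pY_{p-1}+(m_p-\theta_p)X_{p-1}^\theta=m_pX_{p-1}^{\theta'}-\theta_pX_{p-1}^\theta.$$

Therefore

$$\|\mathbb E(Y_p-Y_{p-1}\mid\mathcal H_{p-1})\|\le\delta\big(\|X_{p-1}^\theta\|+\|X_{p-1}^{\theta'}\|\big).$$

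Summing over $p\le q$ bounds $\mathbb E\|\mathbb E(Y_q\mid\mathcal H)\|$ by the error term in the statement. By Jensen's inequality, $\mathbb E\Psi(X_q^{\theta'})\ge\mathbb E\Psi(X_q^\theta+\mathbb E(Y_q\mid\mathcal H))$, and the lemma follows. ∎

**Lemma 3.** *With $\lambda=(b/a)^{n+1}$, we have $\mathbb E\Psi(X_n^b)\le\mathbb E\Psi(\lambda X_n^a)$.*

*Proof.* View $(0,b]$ as a circle. Independently for each generation, choose a uniformly placed arc of length $a$. Keep the children of kept individuals whose marks lie in the arc of their generation. Given the arcs, the kept positions have the law of those of the $a$-population. Given the forest, each member of generation $n$ of the $b$-population is kept with probability $1/\lambda$. Apply Jensen's inequality given the forest. ∎

### 2.1. The Comparison Theorem

*Proof of Theorem 1.* Let $M(t)=\max_{p\le n}\mathbb E\|X_p^t\|$. Lemma 2 for the norm, together with $n\delta\le1/4$, gives $M(\theta)\le2M(\theta')$ for each of the four pairs.

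For constant $c\ge1$, the sequence $c^{-p}X_p^c$ is a martingale, so $M(c)=\mathbb E\|X_n^c\|$. Lemma 3 then gives $M(b)\le\lambda M(a)\le2\lambda M(1)$. Since $\lambda\le1+C(n+1)\delta$, each of $M(a),M(\tau),M(b)$ is at most $CM(1)$. Here $C$ denotes universal constants.

For $\theta=\tau$ and for $\theta=1$, Lemmas 2 and 3 now show that each inequality in the chain

$$\mathbb E\Psi(X_n^a)\le\mathbb E\Psi(X_n^\theta)\le\mathbb E\Psi(X_n^b)\le\mathbb E\Psi(X_n^a)$$

holds up to an additive error $C(n+1)\delta M(1)$. Hence

$$|\mathbb E\Psi(X_n^\tau)-\mathbb E\Psi(X_n^1)|\le C(n+1)\delta\,\mathbb E\|X_n^1\|.$$

Apply this to $x\mapsto\sqrt N\Psi(x/\sqrt N)$ and take $\Sigma^N=S_n^\tau$. Let $\delta=\delta_N\to0$ so slowly that $\mathbb P(\Omega_{\delta_N})\to1$. None of these choices depends on $\mathcal F$ or $\Psi$. ∎

We record two consequences. Taking the norm for $\Psi$ and using monotone convergence, we get for every class and every $u>0$

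$$\mathbb P(\|W_n^N\|>u)\le\eta_N+(1+\eta_N)\,\mathbb E\|V_n^N\|/u.\tag{2.1}$$

Since $\|x\|\wedge t=\|x\|-(\|x\|-t)_+$, we get for every finite class and all $t,u>0$

$$\mathbb E(\|V_n^N\|\wedge t)\le u+t\big(\mathbb P(\|W_n^N\|>u)+\eta_N\big)+2\eta_N\mathbb E\|V_n^N\|.\tag{2.2}$$

### 2.2. Glivenko–Cantelli Theorem

Let $h$ be a function with values in $\ell^\infty(\mathcal F)$ and measurable coordinates. For a finite point measure $S=\sum_j\delta_{x_j}$ and a finite measure $\nu$, put

$$r(S)=\mathbb E\Big\|\sum_j\epsilon_jh(x_j)\Big\|,\qquad\rho(\nu)=\mathbb E\,r(\Lambda_\nu).$$

Here the $\epsilon_j$ are independent uniform signs and $\Lambda_\nu$ is Poisson with intensity $\nu$. We write $\rho_h$ when $h$ must be specified.

A *Bernoulli sample* with parameters $(N,\nu)$ is a sum of $N$ i.i.d. random measures with mean $\nu$, each of which is zero or a Dirac mass. The following facts are standard.

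**Lemma 4.** *(a) Both $r$ and $\rho$ are nondecreasing and countably subadditive. Also $\rho(\nu)\le\nu(\|h\|)$, $r(S)\le2\rho(S)$, and $\rho(c\nu)\le c\rho(\nu)$ for $c\ge1$.*

*(b) Let $B$ be a Bernoulli sample with parameters $(N,\nu)$. If $\nu(E)\le s\le1/2$, then $B$ can be realized as part of $\Lambda_{(1+s)N\nu}$. In all cases, $\frac12\rho(N\nu)\le\mathbb E\,r(B)\le2\rho(N\nu)$.*

*(c) If $\nu(\|h\|)<\infty$, then $\rho(\nu)\le2\,\mathbb E\|\Lambda_\nu(h)-\nu(h)\|$.*

*Proof.* Monotonicity and subadditivity follow from Jensen's inequality and the triangle inequality. By Jensen's inequality again, keeping each point with probability $\theta$ leaves on average at least a fraction $\theta$ of $r$. Use $\theta=1-e^{-1}$ and $\theta=1/c$ to complete (a).

For (b), let $v=\nu(E)\le1/2$. A Poisson measure with intensity $-v^{-1}\log(1-v)\,\nu\le(1+v)\nu$ is nonempty with probability $v$. Choosing one of its points at random gives the embedding. Thinning $B$ by $1/2$ first gives the general upper bound. For the lower bound, let $R(k)$ be the value of $\mathbb E\,r(B)$ with $k$ terms. Then $R(k)\le(1+k/N)R(N)$, and we average over a Poisson variable $k$ of mean $N$.

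For (c), the signed sum is the difference of two independent compensated Poisson integrals with intensity $\nu/2$. By Jensen's inequality, each has expected norm at most that of their sum. ∎

Unless stated otherwise, take $h=(\bar f)_{f\in\mathcal F}$. For sums of independent centered vectors, inserting random signs changes the expected norm by a factor of at most $2$ [12, Lemma 6.3]. Thus

$$\tfrac14\rho(N\pi_n)\le\sqrt N\,\mathbb E\|U_n^N\|\le4\rho(N\pi_n).\tag{2.3}$$

Write $|Z_n|=Z_n(E)$ and define

$$\nu_j(u)=\mathbb E\big(1_{\{|Z_n|\ge j\}}Z_n(u)/|Z_n|\big),\qquad j\ge1,$$

so that $\sum_j\nu_j=\pi_n$.

**Lemma 5.** $\displaystyle\quad\tfrac18\sup_j\rho(N\nu_j)\le\sqrt N\,\mathbb E\|V_n^N\|\le4\sum_j\rho(N\nu_j).$

*Proof.* We may assume $\mathcal F$ finite. List the points of each $Z_n^i$ in random order. The $j$th points form a Bernoulli sample $B_j$ with parameters $(N,\nu_j)$. Symmetrization over $i$ gives $\mathbb E\|X_n^1\|\le2\sum_j\mathbb E\,r(B_j)$, which yields the upper bound.

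For the lower bound, apply Lemma 4(c) given generation $n-1$:

$$\rho(N\nu_j)\le2\,\mathbb E\,r(B_j)\le2\,\mathbb E\,r(S_n^1)\le4\,\mathbb E\|X_n^1-X_{n-1}^1\|\le8\,\mathbb E\|X_n^1\|.\qquad∎$$

*Proof of Theorem 2.* On $\Omega_\delta$ we have $\|S_n^T(h)-S_n^1(h)\|\le(S_n^b-S_n^a)(\bar F)$. Lemma 1 and the strong law, with $\delta\downarrow0$, show that the left side is $o(N)$ almost surely. By the subadditive ergodic theorem, $\|S_n^1(h)\|/N$ converges almost surely and in $L^1$ to a constant.

We have $\rho(N\nu_j)/N\le\nu_j(\bar F)$, which is summable in $j$. By Lemma 5 and dominated convergence, the constant is zero if and only if $\rho(N\nu_j)=o(N)$ for every $j$. Since

$$\sup_j\rho(N\nu_j)\le\rho(N\pi_n)\le\sum_j\rho(N\nu_j),$$

this is equivalent to $\rho(N\pi_n)=o(N)$. By (2.3), that is the $\pi_n$-Glivenko–Cantelli property. ∎

### 2.3. Donsker's Theorem

We treat the marginals first and tightness second.

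**Lemma 6.** *For $f\in L^1(\pi_n)$, the sequence $W_n^N(f)$ is tight if and only if $\sigma_n^2(f)<\infty$. It then converges in law to $\mathcal N(0,\sigma_n^2(f))$.*

*Proof.* Suppose $\sigma_n^2(f)<\infty$, and let $Y\sim\mathcal N(0,\sigma_n^2(f))$. Theorem 1 and the classical central limit theorem give $\mathbb E(\widetilde W^N(f)-t)_+\to\mathbb E(Y-t)_+$ for all real $t$. These functions of $t$ are convex, so their derivatives converge wherever the limit is differentiable. This is convergence in law, and it passes to $W_n^N(f)$.

Conversely, let $h_p=Q_{p,n}\bar f$ and suppose that $\sqrt N\pi_p^N(h_p)$ is tight. We show that $h_p\in L^2(\pi_p)$ and that tightness also holds at time $p-1$. Backward induction from $p=n$ then ends the proof.

Let $\mu=\phi_p(\pi_{p-1}^N)$, or $\mu=\pi_0$ if $p=0$. By Lemma 1, $\mu(u)\to\pi_p(u)$ for each $u\in L^1(\pi_p)$. Draw a second, conditionally independent sample $\zeta^i$ from $\mu$, and put $d_i=h_p(\xi_p^i)-h_p(\zeta^i)$. The sequence $N^{-1/2}\sum d_i$ is tight and has the law of $N^{-1/2}\sum\epsilon_id_i$. By the Paley–Zygmund inequality, $(\sum\epsilon_id_i)^2\ge\frac12\sum d_i^2$ with conditional probability at least $1/12$. So $N^{-1}\sum d_i^2$ is tight.

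If $u$ is $h_p$ truncated at $\pm L$, then

$$\frac1N\sum_id_i^2\ge\frac1N\sum_i(u(\xi_p^i)-u(\zeta^i))^2\longrightarrow2\operatorname{Var}_{\pi_p}(u)$$

in probability. These variances are therefore bounded in $L$, and $h_p\in L^2(\pi_p)$.

Now $\mu(h_p^2)$ is tight, so Chebyshev's inequality makes $\sqrt N(\pi_p^N-\mu)(h_p)$ tight. For $p\ge1$ it follows that

$$\sqrt N\mu(h_p)=\sqrt N\,\pi_{p-1}^N(h_{p-1})/\pi_{p-1}^N(G_p)$$

is tight, and the denominator tends to $1$. ∎

**Lemma 7.** *Suppose $\sigma_n^2(f)<\infty$ for all $f\in\mathcal F$. If $\mathbb P(\|W_n^N\|>u)+\eta_N\le1/520$ for all $N\ge N_0$, then*

$$\sup_{N\ge N_0}\mathbb E\|V_n^N\|\le2u.$$

*Proof.* Subclasses inherit the hypothesis, so we may take $\mathcal F$ finite. Then $A=\sup_{N\ge N_0}\mathbb E\|V_n^N\|$ is finite, and we may assume $A>0$.

Fix $N\ge N_0$ and let $Y_1,\dots,Y_k$ be independent copies of $V_n^N$. Their sum has the law of $\sqrt k\,V_n^{kN}$, so

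$$\mathbb E\max_i\|Y_i\|\le\mathbb E\Big\|\sum_i\epsilon_iY_i\Big\|\le2A\sqrt k.$$

The maximum thus exceeds $4A\sqrt k$ with probability at most $1/2$. By independence, $\mathbb P(\|V_n^N\|>4A\sqrt k)\le1/k$. It follows that $\mathbb P(\|V_n^N\|>s)\le32A^2/s^2$ for $s\ge4A$.

With $t=128A$ this gives $\mathbb E(\|V_n^N\|-t)_+\le A/4$. Adding (2.2), we obtain $\mathbb E\|V_n^N\|\le u+A/2$. Take the supremum over $N\ge N_0$. ∎

*Proof of Theorem 3.* We use the following criterion [15, Theorems 1.5.4 and 1.5.6]. A sequence of linear processes $Y^N$ converges in $\ell^\infty(\mathcal F)$ to a tight limit if and only if its marginals converge and, for each $\varepsilon>0$, some $\Pi:\mathcal F\to\mathcal F$ with finite range satisfies

$$\limsup_N\mathbb P(\|Y^N\|_{\mathcal F_\Pi}>\varepsilon)\le\varepsilon.\tag{2.4}$$

Let $Y^N$ be $V_n^N$ or $U_n^N$. Its marginals converge if and only if the variances are finite. Inequality (2.2) is trivial with $Y^N$ on both sides and $\eta_N=0$, so the proof of Lemma 7 applies to $Y^N$. Hence $Y^N$ converges if and only if its variances are finite and

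$$\inf_\Pi\ \limsup_N\mathbb E\|Y^N\|_{\mathcal F_\Pi}=0,\tag{2.5}$$

where the infimum is over maps with finite range.

Assume condition 1. Lemma 6 gives finite variances. Then (2.4) for $W_n^N$ and Lemma 7 for $\mathcal F_\Pi$ give (2.5) for $V_n^N$.

Assume condition 2. By Lemma 6 and the Cramér–Wold device, the marginals of $W_n^N$ converge to those of $W_n$. Also (2.5) and (2.1) give (2.4) for $W_n^N$.

The assertion on boundedness follows from Lemmas 6 and 7 in one direction and from (2.1) in the other. ∎

For explicit criteria, define $\|u\|_*^2=\sum_{p\le n}\pi_p((Q_{p,n}|u|)^2)$. Let $\mathsf N$ and $\mathsf N_{[\,]}$ denote covering and bracketing numbers.

**Corollary 1.** *Suppose $|f|\le F$ for all $f\in\mathcal F$, where $1\le F<\infty$ and $\|F\|_*<\infty$. Then $W_n^N$ converges to $W_n$ in $\ell^\infty(\mathcal F)$ if either of the integrals*

$$\int_0^1\sup_\mu\sqrt{\log\mathsf N(\varepsilon\|F\|_{L^2(\mu)},\mathcal F,L^2(\mu))}\,d\varepsilon,\qquad\int_0^1\sqrt{\log\mathsf N_{[\,]}(\varepsilon,\mathcal F,\|\cdot\|_*)}\,d\varepsilon$$

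*is finite. The supremum is over finitely supported probability measures.*

*Proof.* We have $\mathbb E\,Z_n(|u|)^2=\pi_n(|u|)^2+\|u\|_*^2\le2\|u\|_*^2$. So the class $\{z\mapsto z(f)\}$ has the square integrable envelope $z(F)$, and brackets in $\|\cdot\|_*$ give $L^2$ brackets for it.

For covering numbers we use a change of measure of the kind used for clustered data in [3]. Given a finitely supported law $R$ on finite point measures, put

$$\mu(dx)=\int R(dz)\,z(F)\,z(dx)/F(x).$$

The Cauchy–Schwarz inequality gives $\int z(u)^2R(dz)\le\mu(u^2)$, with equality for $u=F$. Hence the uniform entropy bound transfers as well.

A countable class with a square integrable envelope is Donsker if its uniform entropy integral or its $L^2$ bracketing integral is finite [15, Theorems 2.5.2 and 2.5.6]. Subtracting $\pi_n(f)z(1)$ preserves this property, since $\sup_f|\pi_n(f)|<\infty$ and $Z_n(1)\in L^2$. Apply Theorem 3. ∎

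## 3. FURTHER UNIFORM RESULTS

### 3.1. Bounded and Unbounded Fitness Functions

*Proof of Theorem 4(a).* Constants here depend on the model and on $n$, but not on the class. For $u\ge0$, the Mecke formula gives

$$\mathbb E\big(\Lambda_\nu(u)(1+|\Lambda_\nu|)^2\big)=\nu(u)\,\mathbb E(2+|\Lambda_\nu|)^2\le4\nu(u)(1+\nu(E))^2.$$

The $G_p$ are bounded, so applying this in each generation yields

$$\mathbb E\big(Z_n(u)|Z_n|^2\big)\le C\pi_n(u).$$

Hence $\nu_j\le Cj^{-3}\pi_n$. By the Cauchy–Schwarz inequality, $\pi_n(u)^2\le\nu_1(u)\,\mathbb E(Z_n(u)|Z_n|)$, so $\pi_n\le C\nu_1$. Since $Z_n(\bar f)^2\le|Z_n|Z_n(\bar f^2)$, we also have $\pi_n(\bar f^2)\le\sigma_n^2(f)\le C\pi_n(\bar f^2)$.

Put $\chi(t)=t^{-1/2}\rho(t\pi_n)$. Lemma 5 becomes

$$C^{-1}\chi(N)\le\mathbb E\|V_n^N\|\le C\sum_jj^{-3/2}\chi(N/j^3).$$

Suppose $\limsup_{t\to\infty}\chi(t)<\infty$. Then $\pi_n(\bar F)\le e\rho(\pi_n)<\infty$ and $\chi(t)\le\sqrt t\,\pi_n(\bar F)$, so $\chi$ is bounded on $(0,\infty)$. We may then take the upper limit inside the sum.

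In view of (2.3), the quantities $\limsup_N\mathbb E\|V_n^N\|$ and $\limsup_N\mathbb E\|U_n^N\|$ are therefore comparable in $[0,\infty]$. Apply this to the classes $\mathcal F_\Pi$ and use (2.5). ∎

The examples for (b) rest on a shift of scale. Where the fitness is about $m$, the particles occupy about $m$ times fewer sites than an independent sample does. Contributions that peak at different sample sizes for one process can thus peak together for the other.

*Proof of Theorem 4(b).* Let $G=g/\pi(g)$. Choose powers of two $1\le m_1<m_2<\cdots$ such that $A_j=\{m_j\le G<2m_j\}$ has measure $p_j=\pi(A_j)>0$. Split the indices into consecutive blocks $J_l$ of size $l^3$, $l\ge1$.

For $j\in J_l$, let $k_j$ be an integer, chosen below, with $v_j:=\sqrt{k_jm_jp_j}\ge1$. Cut $A_j$ into $M_j=l^{12}k_j$ cells of equal $\pi$-measure. Let $\mathcal U_j$ consist of the functions that equal a constant $\pm1$ on each of at most $k_j$ of these cells and vanish elsewhere. Define

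$$\mathcal F_l=\Big\{(x,s)\mapsto\frac{s}{l^2}\sum_{j\in J_l}\frac{u_j(x)}{v_j}:u_j\in\mathcal U_j\Big\}.$$

Each $\mathcal F_l$ is finite and contains $0$. Its members satisfy $|f|\le1$ and $K_1f=0$.

For a point measure $S$ and a cell $A$, let $R_A$ be the sum of the signs of the points of $S$ above $A$. Let $D_j$ be the sum of the $k_j$ largest $|R_A|$ among the cells of $A_j$. Then

$$\|S\|_{\mathcal F_l}=l^{-2}\sum_{j\in J_l}D_j/v_j.$$

We consider two cases:

- the families, $S=S_1^1$, with $t_j=Np_j/k_j$ and $w_j=\sqrt{m_j}$;
- the Poisson sample, $S=\Lambda_{N\pi_1}$, with $t_j=Nm_jp_j/k_j$ and $w_j=1$.

Drop the index $j$ for a moment. In both cases $wk\sqrt t=v\sqrt N$, and the $R_A$ are independent compound Poisson variables with rates in $[tk/M,2tk/M]$. Their jumps are symmetric, with second moment in $[w^2,2w^2]$ and fourth moment at most $14w^4$. Indeed, a jump is a sum of a Poisson$(G(x))$ number of signs in the first case, and one sign in the second.

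By Hölder's inequality, $D\le\min\{\sum|R_A|,\,k^{3/4}(\sum R_A^4)^{1/4}\}$. Thus

$$\mathbb ED\le Cw\min\{tk,\,k^{3/4}(tk+t^2k^2/M)^{1/4}\},$$

which gives, with a universal constant,

$$\frac{\mathbb ED_j}{v_j\sqrt N}\le C\big(\min\{t_j^{1/2},t_j^{-1/4}\}+l^{-3}\big).\tag{3.1}$$

Now suppose $1\le t\le2$. By the Paley–Zygmund inequality, each cell has probability at least $ck/M$ of having exactly one jump, of size at least $w/2$. The number of such cells dominates a binomial variable of mean $ck$. It is therefore at least $ck/2$ with probability bounded below. Hence, for a universal $c'>0$,

$$\frac{\mathbb ED_j}{v_j\sqrt N}\ge c'\qquad\text{if }1\le t_j\le2.\tag{3.2}$$

For the first example take $k_j=\lfloor N_lp_j\rfloor$ for $j\in J_l$. Here the integers $N_l\uparrow\infty$ are so large that all $v_j\ge1$. Let $\mathcal F=\bigcup_l\mathcal F_l$. By (3.2), $\mathbb E\|V_1^{N_l}\|_{\mathcal F}\ge c'l$. By Theorem 3, $\|W_1^N\|_{\mathcal F}$ is not bounded in probability.

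For the Poisson sample, $t_j$ is within a factor $2$ of $m_jN/N_l$. The $m_j$ are distinct powers of two, so the sum of (3.1) over $J_l$ is bounded uniformly in $N$ and $l$. The signs are uniform, so $\mathbb E\|\Lambda_{N\pi_1}\|=\rho(N\pi_1)$. Thus (2.3) gives

$$\sup_N\mathbb E\|U_1^N\|_{\mathcal F_l}\le Cl^{-2}.$$

Let $\Pi$ fix $\bigcup_{l\le L}\mathcal F_l$ and send all other functions to $0$. Letting $L\to\infty$ proves (2.5), so $\mathcal F$ is $\pi_1$-Donsker.

For $\mathcal F'$ take $k_j=\lfloor N_lm_jp_j\rfloor$ instead. Now (3.2) applies to the Poisson sample at $N=N_l$, while for the families $t_j$ is within a factor $2$ of $N/(m_jN_l)$. The same argument gives $\mathbb E\|U_1^{N_l}\|_{\mathcal F'}\to\infty$, which rules out (2.5) for $U_1^N$, and it proves (2.5) for $V_1^N$. Theorem 3 completes the proof. ∎

### 3.2. A Donsker Theorem Uniform in Time

Assume (H1). Constants now depend only on $\kappa,\gamma,\alpha$. We begin with known estimates [4, 9], recalling their proofs.

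The function $H_{p,n}=Q_{p,n}1$ satisfies

$$H_{p,n}(x)=\prod_{q=p}^{n-1}\phi_{p,q}(\delta_x)(G_{q+1}).$$

Each factor is at least $\kappa^{-2}$ and is within $Ce^{-\gamma(q-p)}$ of $1$. So $C_0^{-1}\le H_{p,n}\le C_0$ for some $C_0\ge1$. The positive and negative parts of the signed kernel

$$\Delta_{p,n}(x,\cdot)=Q_{p,n}(x,\cdot)-H_{p,n}(x)\pi_n$$

satisfy

$$\Delta_{p,n}^\pm(x,E)\le Ce^{-\gamma(n-p)},\qquad\pi_p\Delta_{p,n}^\pm\le\pi_n.\tag{3.3}$$

For $|f|\le1$, put $h_p=Q_{p,n}\bar f=\Delta_{p,n}\bar f$ and $D_p=\phi_{p,n}(\pi_p^N)(\bar f)$, with $D_{-1}=0$. Both are bounded by $Ce^{-\gamma(n-p)}$. Let $\mu_p=\phi_p(\pi_{p-1}^N)$ and $\mu_0=\pi_0$. The telescoping decomposition of [8] takes the form

$$D_p-D_{p-1}=\frac{(\pi_p^N-\mu_p)(h_p-D_{p-1}H_{p,n})}{\pi_p^N(H_{p,n})}.\tag{3.4}$$

The conditional Marcinkiewicz–Zygmund inequality and summation give

$$\|D_p\|_{L^8}\le CN^{-1/2}e^{-\gamma(n-p)},\qquad\|\pi_n^N(f)-\pi_n(f)\|_{L^8}\le CN^{-1/2}.\tag{3.5}$$

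Put $b=1+N^{-1/4}$. Markov's inequality for $\pi_{q-1}^N(G_q)$ shows that

$$\mu_q\le b\,\pi_{q-1}^NQ_q\quad\text{outside an event of probability at most }CN^{-2}.\tag{3.6}$$

The next lemma splits the semigroup into parts independent of the starting point and a remainder of small mass.

**Lemma 8.** *Fix $p$. There are nonnegative kernels $R_q$, $0\le q\le p$, and measures $\vartheta_q$, $0\le q<p$, such that $R_p=\mathrm{Id}$ and*

$$Q_{q+1}R_{q+1}(x,\cdot)\le R_q(x,\cdot)+\vartheta_q,\qquad\pi_qR_q\le\pi_p,\qquad\sum_q\vartheta_q\le2C_0\pi_p.$$

*Moreover $e_q:=\sup_xR_q(x,E)\le C_02^{-\lfloor(p-q)/m\rfloor}$ for an integer $m=m(\kappa,\gamma)$.*

*Proof.* Choose $m$ so that $\Delta^+_{q,q+m}(x,E)\le\beta_0:=1/(4C_0+2)$ for all $q$ and $x$. We construct $R_q$ backwards. If $m$ does not divide $p-q$, put $R_q=Q_{q+1}R_{q+1}$ and $\vartheta_q=0$.

Otherwise $Q_{q+1}R_{q+1}=Q_{q,q+m}R$, where $R=R_{q+m}$. Write $\Delta^+=\Delta^+_{q,q+m}$ and set

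$$\zeta=\pi_{q+m}R,\qquad\zeta'=\pi_q\Delta^+R\le\zeta,\qquad B=\{d\zeta'/d\zeta>1/2\}.$$

Define

$$R_q(x,\cdot)=1_B\,Q_{q,q+m}R(x,\cdot)+1_{B^c}\,\Delta^+R(x,\cdot),\qquad\vartheta_q=C_01_{B^c}\zeta,$$

where the indicators restrict the measures. The first inequality of the lemma follows from $Q_{q,q+m}R(x,\cdot)\le C_0\zeta+\Delta^+R(x,\cdot)$.

Next, $\pi_qR_q=1_B\zeta+1_{B^c}\zeta'$, so

$$0\le\vartheta_q\le2C_0(\pi_{q+m}R_{q+m}-\pi_qR_q).$$

Telescoping gives the second and third inequalities.

Finally, $\zeta(B)\le2\zeta'(E)\le2\beta_0e_{q+m}$. Hence $e_q\le(2C_0+1)\beta_0e_{q+m}=e_{q+m}/2$. At intermediate times the mass grows by a factor of at most $C_0$. ∎

**Lemma 9.** *Let $h$ be a vector function with $\sup_x\|h(x)\|\le\beta$. Suppose $\rho_h(t\pi_p)\le w(t)$ for all $t>0$, where $w(t)/t^\alpha$ is nondecreasing. Then*

$$\mathbb E\rho_h(N\pi_p^N)\le C(w(N)+\beta).$$

*Proof.* Write $\rho=\rho_h$ and $\theta_0=1/(2C_0)$. Put

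$$\lambda_q=\sum_{j=q}^{p-1}\vartheta_j,\qquad M_q=N(\lambda_q+\pi_q^NR_q),\qquad M'_q=N(\lambda_q+\mu_qR_q),$$

$$\Gamma_q=\sup_{0<\theta\le\theta_0}\theta^{-\alpha}\,\mathbb E\rho(\theta M_q).$$

Fix $\theta\le\theta_0$ and let $s=\theta e_q\le1/2$. A Poisson measure with intensity $\theta M_q$ consists of a Poisson background with intensity $\theta N\lambda_q$ and $N$ clusters with intensities $\theta R_q(\xi_q^i,\cdot)$. Given the particles up to time $q-1$, the clusters are i.i.d. and independent of the background.

A Poisson variable of mean $x$ is at least $l$ with probability at most $x^l/l!$. So the $l$th points of the clusters form a Bernoulli sample whose mean per term is at most $s^{l-1}\theta\mu_qR_q/l!$. Embed each of these samples as in Lemma 4(b), and merge the first with the background. This gives

$$\mathbb E\big(\rho(\theta M_q)\mid\xi_0,\dots,\xi_{q-1}\big)\le(1+s)\rho(\theta M'_q)+\sum_{l\ge2}\rho(s^{l-1}\theta M'_q).\tag{3.7}$$

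For $q\ge1$, Lemma 8 gives $M'_q\le bM_{q-1}$ outside the exceptional event in (3.6). On that event we use $\rho(\theta M_q)\le C\theta N\beta$. Dividing by $\theta^\alpha$, we obtain

$$\Gamma_q\le b(1+Ce_q^\alpha)\Gamma_{q-1}+C\beta/N.\tag{3.8}$$

Let $L=m\lceil\log_2(2N)\rceil$ and $q_0=\max(p-L,0)$. If $q_0=0$, then $M'_0\le CN\pi_p$, and (3.7) gives $\Gamma_0\le Cw(N)$. If $q_0>0$, then $M_{q_0}$ is at most $2C_0N\pi_p$ plus a measure of mass at most $C_0$. So $\Gamma_{q_0}\le C(w(N)+\beta)$ in both cases.

The quantities $b^L$, $L/N$ and $\prod_q(1+Ce_q^\alpha)$ are bounded. Iterating (3.8) therefore gives $\Gamma_p\le C(w(N)+\beta)$. Since $M_p=N\pi_p^N$ and $\rho(M_p)\le\theta_0^{-1}\rho(\theta_0M_p)$, the lemma follows. ∎

*Proof of Theorem 5(a).* Regard $h=(\bar f)_f$, $h_p$ and $D_p$ as vectors indexed by $\mathcal F$. We have $\omega(k)\le(1+k/t)\omega(t)$. Symmetrization and averaging over a Poisson sample size give $\rho_h(t\pi_n)\le4\omega(t)$ for all $t>0$.

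Let $\beta=Ce^{-\gamma(n-p)}$ be the bound in (3.3). Move each point of $\Lambda_{t\pi_p}$ by the sub-Markov kernel $\Delta^+_{p,n}/\beta$, deleting it with the remaining probability. The result is Poisson with intensity at most $(t/\beta)\pi_n$. The same holds for $\Delta^-_{p,n}/\beta$. Since $h_p=\Delta^+_{p,n}h-\Delta^-_{p,n}h$, Jensen's inequality gives

$$\rho_{h_p}(t\pi_p)\le2\beta\,\rho_h(t\pi_n/\beta)\le8\beta\,\omega(t/\beta)\le Ce^{-\alpha\gamma(n-p)}\omega(t).$$

Conditional symmetrization, Lemma 4(a) and Lemma 9 now yield

$$N\,\mathbb E\|(\pi_p^N-\mu_p)(h_p)\|\le4\,\mathbb E\rho_{h_p}(N\pi_p^N)\le Ce^{-\alpha\gamma(n-p)}(\omega(N)+1).$$

In (3.4), $D_{p-1}$ is measurable with respect to the past, and the conditional mean of $|(\pi_p^N-\mu_p)(H_{p,n})|$ is at most $CN^{-1/2}$. Thus

$$\mathbb E\|D_p\|\le(1+CN^{-1/2})\,\mathbb E\|D_{p-1}\|+\frac CNe^{-\alpha\gamma(n-p)}(\omega(N)+1).$$

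Start at $p=\max(n-\lceil\gamma^{-1}\log N\rceil,-1)$, where $\|D_p\|\le C/N$, and iterate up to $n$. There are $O(\log(2N))$ steps, so the product of the factors $1+CN^{-1/2}$ is bounded. This proves (a), because $W_n^N=\sqrt ND_n$. ∎

*Proof of Theorem 5(b).* By (2.5) and Theorem 4(a), $W_n^N$ converges to a tight $W_n$ for each $n\in I$. Apply (a) to $\frac12\mathcal F_{\Pi_n}$ with $\alpha=1/4$ and $\omega(t)=\varepsilon\sqrt t+4k_0t^{1/4}$. Together with Fatou's lemma, this gives

$$\limsup_N\ \sup_{n\in I}\mathbb E\|W_n^N\|_{\mathcal F_{\Pi_n}}\le C\varepsilon,\qquad\sup_{n\in I}\mathbb E\|W_n\|_{\mathcal F_{\Pi_n}}\le C\varepsilon.\tag{3.9}$$

It remains to prove uniform convergence of the marginals on the ranges of the $\Pi_n$. For bounded $f$, put $Y_p=\sqrt N(\pi_p^N-\mu_p)(h_p)$. Constants may now also depend on a bound for $|f|$. Since $\pi_p(H_{p,n})=1$, (3.4) and (3.5) give

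$$\mathbb E|\sqrt N(D_p-D_{p-1})-Y_p|\le CN^{-1/2}e^{-\gamma(n-p)}.$$

By Taylor's formula, $\mathbb E(e^{iY_p}\mid\xi_0,\dots,\xi_{p-1})$ differs from $\exp(-\frac12\operatorname{Var}_{\mu_p}(h_p))$ by at most $CN^{-1/2}e^{-\gamma(n-p)}$. Since $\mu_p$ is the conditional mean of $\pi_p^N$, (3.5) gives the same bound for $\mathbb E|\operatorname{Var}_{\mu_p}(h_p)-\pi_p(h_p^2)|$. Conditioning successively for $p=n,\dots,0$, we get

$$\sup_n\big|\mathbb Ee^{iW_n^N(f)}-e^{-\sigma_n^2(f)/2}\big|\le CN^{-1/2}.$$

The covariance matrices of the marginals in question are bounded and have size at most $K$. Along any sequence of times $n_N\in I$ we can extract a subsequence on which they converge. By the last display and Lévy's continuity theorem, the particle marginals and the Gaussian marginals have the same limit along it. Their bounded Lipschitz distance thus tends to zero uniformly in $n\in I$.

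With (3.9), this gives $\limsup_N\sup_{n\in I}d_{BL}(W_n^N,W_n)\le C\varepsilon$, where $C$ does not depend on $\varepsilon$. ∎

## 4. APPLICATIONS

In nonlinear filtering, $K_n$ is the transition kernel of the signal and $g_n$ is the likelihood of the $n$th observation. We fix the observation record $(y_n)$.

### 4.1. Mixing Signals

Suppose (H1) holds and $\pi_n\le B\lambda$ for all $n\in I$, where $\lambda$ is a probability measure. Let $\mathcal F$ be a $\lambda$-Donsker class bounded by $1$. For the class $\mathcal F_\Pi$, define $\rho$ with the functions centered under $\lambda$. Symmetrization and Lemma 4 give

$$\sqrt k\,\mathbb E\|U_n^k\|_{\mathcal F_\Pi}\le4\rho(k\pi_n)\le4B\rho(k\lambda).$$

By (2.3) and (2.5) for $\lambda$, the hypothesis of Theorem 5(b) holds.

In particular, assume that $\kappa^{-1}\le g_n\le\kappa$ and $c\lambda\le K_n(x,\cdot)\le c^{-1}\lambda$ for some $c>0$. This is the mixing condition (H5) of [8], and it implies exponential stability in total variation [8, (2.18)]. It also gives $c\lambda\le\pi_n\le c^{-1}\lambda$ for $n\ge1$. Hence, for a uniformly bounded class, *Donsker's theorem holds uniformly over $n\ge1$ if and only if $\mathcal F$ is $\lambda$-Donsker*. Necessity follows from Theorem 4(a) at time $1$ and the same domination argument with $\lambda$ and $\pi_1$ exchanged.

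For example, let $\lambda$ be Lebesgue measure on $[0,1]^2$, and let $\mathcal F$ consist of the indicators of convex polygons with rational vertices. Its $L^2(\lambda)$ bracketing entropy is $O(1/\varepsilon)$ [15, Section 2.7], so it is $\lambda$-Donsker. It shatters arbitrarily large finite sets, so its uniform covering numbers are infinite at small scales, and the theorems of [8] do not apply to it.

### 4.2. Stochastic Volatility

Let $X_n$ be a real Gaussian autoregression with Gaussian initial law. Let the $n$th observation be $e^{X_{n-1}/2}$ times an independent standard normal variable. Up to a constant,

$$g_n(x)=\exp\big(-x/2-y_n^2e^{-x}/2\big).$$

This function has infimum zero, and it is unbounded when $y_n=0$.

Let $F(x)=e^{c|x|}$ with $c\ge0$. Since $g_n(x)\le e^{-x/2}$, Gaussian integration shows that $Q_{p,n}F$ grows at most exponentially and that each $\pi_p$ has all exponential moments. Hence $\|F\|_*<\infty$. The class $\{F1_{(-\infty,t]}:t\in\mathbb Q\}$ has polynomial covering numbers relative to $F$. By Corollary 1, the exponentially weighted empirical distribution function of the particles satisfies Donsker's theorem at every time and for every observation record.
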